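# How Much Inertia Can Increase the Largest Variance of the Phase Differences of a Linearized Power System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary variances of the phase differences in a linearized lossless power system with independent Brownian disturbances at the nodes. For identical machines and lines, Wu et al. showed that these variances equal those of the inertia-free Kuramoto model in a complete graph, but need not do so in a star graph. We determine how far the largest variance can exceed its Kuramoto value in a general graph. For identical damping coefficients and identical line weights, the ratio is at most
$$2+\min\{(\sqrt p+\sqrt{2\chi})^2,\ 6n_b,\ 4\sqrt m\}.$$
Here $p$ is the largest number of lines per node in a subgraph, $\chi$ is the ratio of the largest to the smallest inertia, $n_b$ is the number of disturbed nodes and $m$ is the number of lines. Examples show that the order in each parameter is optimal, and that for identical inertias the worst ratio is $p+O(\sqrt p)$. In particular, the ratio is below 12 in planar networks with identical machines and lines, whereas unequal inertias can make it of order $\sqrt m$ in a tree. The upper bound extends to arbitrary damping coefficients and weights, with an additional factor that measures their spread.

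**Key words.** power systems, asymptotic variance, inertia, Kuramoto model, graph density

## 1. Introduction

The machines of a power system remain synchronized only while the phase differences across the lines stay moderate. Random changes of supply and demand make these differences fluctuate, so the largest variance over the lines is a natural indicator of risk. The inertia of a grid changes with the generation mix. It is therefore useful to know whether this indicator can be bounded by a model without inertia.

Results on the $\mathcal H_2$ norm suggest that it can. In the bounds of Poolla, Bolognani and Dörfler [5], the term for the phases does not contain the inertia. Paganini and Mallada [4] compute a synchronization cost for proportional machines and argue, from its limits for small and large inertia, that inertia has a limited effect. These quantities are sums over the network, and they do not show whether inertia concentrates the fluctuations in one line. In the physics literature, simulations by Brandner et al. [2] show that high inertia can increase the number of line failures.

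The variances of individual lines are studied in [6, 7]. Wang et al. [6] prove that they are independent of the inertia when the disturbance-damping ratio is uniform. For other disturbances they give a bound in terms of the largest such ratio, which can be too large by a factor equal to the number of nodes. Wu et al. [7] derive explicit formulas for a uniform damping-inertia ratio. With identical machines and lines, they find that the Kuramoto model is exact for complete graphs, and that it is the small-inertia limit for star graphs. These results leave open how large the error of the Kuramoto model can be for other graphs and inertias.

The contributions of this paper are the following.

1. For a uniform damping-inertia ratio, we show that only complete graphs with suitable weights make the Kuramoto model exact for all disturbances and inertias.
2. For arbitrary positive parameters, we bound the largest variance by an explicit multiple of its Kuramoto value.
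3. For identical damping coefficients and line weights, we construct networks that attain the order of this multiple. For identical inertias they attain its leading term as the graph density grows.

Section 2 contains preliminaries and Section 3 states the problem. The results are presented in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The unit vectors are denoted by $\mathbf e_i$, the all-ones vector by $\mathbf 1$ and the imaginary unit by $\mathrm i$. The Moore–Penrose inverse of $\mathbf L$ is $\mathbf L^+$. The subscripts $\max$ and $\min$ indicate extreme values over the nodes or over the lines.

### 2.2. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and $m$ lines. Each line has a weight $w_{ij}>0$, and $w_{ij}=0$ for all other pairs. The Laplacian matrix $\mathbf L$ has off-diagonal entries $-w_{ij}$ and diagonal entries $W_i=\sum_jw_{ij}$.

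For a line $e=(i,j)$, put $\mathbf c_e=\mathbf e_i-\mathbf e_j$. Its effective resistance $R_e=\mathbf c_e^\top\mathbf L^+\mathbf c_e$ satisfies $R_e\le1/w_{ij}$, with equality if $e$ lies on no cycle. For unit weights, Foster's theorem [3] states that $\sum_eR_e=n-1$.

**Definition 2.1.** The *density* of $\mathcal G$ is
$$p=\max_{\emptyset\ne S\subseteq\mathcal V}\frac{|\mathcal E(S)|}{|S|},$$
where $\mathcal E(S)$ is the set of lines with both ends in $S$.

Trees have $p<1$ and planar graphs have $p<3$.

### 2.3. The Asymptotic Variance

For an exponentially decaying real function $f$, write $\|f\|^2=2\int_0^\infty f(t)^2dt$, and let $\hat f$ be its Laplace transform. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|f\|^2=\frac2\pi\int_0^\infty|\hat f(\mathrm i\xi)|^2d\xi,\qquad \|f\|^2\ge4s\,\hat f(s)^2\quad(s>0).\tag{2.1}$$
Suppose a linear system is driven by independent standard Brownian motions, and a scalar output has impulse responses $f_1,\dots,f_n$. Then the asymptotic variance of this output is $\frac12\sum_i\|f_i\|^2$.

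## 3. Problem Formulation

As in [7], we consider the swing equations linearized at a stable synchronous state,
$$d\boldsymbol\delta=\boldsymbol\omega\,dt,\qquad \mathbf M\,d\boldsymbol\omega=-(\mathbf L\boldsymbol\delta+\mathbf D\boldsymbol\omega)\,dt+\mathbf B\,d\mathbf v.\tag{3.1}$$
The diagonal matrices $\mathbf M$, $\mathbf D$ and $\mathbf B$ contain the inertias $m_i>0$, the damping coefficients $d_i>0$ and the disturbance strengths $b_i\ge0$. The process $\mathbf v$ is a standard Brownian motion. The number of nodes with $b_i>0$ is $n_b\ge1$, and we put $T_i=b_i^2/(2d_i)$.

Setting $\mathbf M=\mathbf 0$ gives the linearized Kuramoto model
$$\mathbf D\,d\boldsymbol\delta=-\mathbf L\boldsymbol\delta\,dt+\mathbf B\,d\mathbf v.\tag{3.2}$$
Denote the asymptotic variance of $\mathbf c_e^\top\boldsymbol\delta$ by $q_e$ in (3.1) and by $\bar q_e$ in (3.2).

**Problem 3.1.** Determine how large the ratio $q_{\max}/\bar q_{\max}$ can be, and which parameters of the system control it.

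For $\mathbf c\perp\mathbf 1$, let $\mathbf x^{\mathbf c}(t)$ solve
$$\mathbf M\ddot{\mathbf x}+\mathbf D\dot{\mathbf x}+\mathbf L\mathbf x=\mathbf 0,\qquad \mathbf x(0)=\mathbf 0,\quad\mathbf M\dot{\mathbf x}(0)=\mathbf c.\tag{3.3}$$
If $\mathbf M=\mathbf 0$, the initial condition is $\mathbf D\mathbf x(0)=\mathbf c$. Since the graph is connected, the solution converges exponentially to a multiple of $\mathbf 1$. This multiple is zero because $\mathbf 1^\top(\mathbf M\dot{\mathbf x}+\mathbf D\mathbf x)=0$ at all times.

The Laplace transform of $\mathbf x^{\mathbf c}$ is $\mathbf G(s)\mathbf c$, where $\mathbf G(s)=(s^2\mathbf M+s\mathbf D+\mathbf L)^{-1}$ is symmetric. Hence $x_i^{\mathbf c}$ is also the response of $\mathbf c^\top\boldsymbol\delta$ to an impulse at node $i$, and
$$q_e=\sum_id_iT_i\,\|x_i^{\mathbf c_e}\|^2.\tag{3.4}$$
The same formula with $\mathbf M=\mathbf 0$ gives $\bar q_e$. We use two known results, written in this notation.

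**Theorem 3.2** ([7, Theorem 4.2]; see also [4, Proposition 3]). *Let $\mathbf M=\tau\mathbf D$ with $\tau\ge0$. Choose a $\mathbf D$-orthonormal basis with $\mathbf L\mathbf u_r=\lambda_r\mathbf D\mathbf u_r$, and put $\mathbf E_\lambda=\sum_{r:\lambda_r=\lambda}\mathbf u_r\mathbf u_r^\top$. Then*
$$\|x_i^{\mathbf c}\|^2=\sum_{\lambda,\mu}\frac{2a_\lambda a_\mu}{\lambda+\mu+\frac\tau2(\lambda-\mu)^2},\qquad a_\lambda=\mathbf c^\top\mathbf E_\lambda\mathbf e_i,\tag{3.5}$$
*where $\lambda$ and $\mu$ each run over the set of positive eigenvalues.*

**Theorem 3.3** ([6]). *In both models, for every $\mathbf c\perp\mathbf 1$,*
$$\sum_id_i\|x_i^{\mathbf c}\|^2=\mathbf c^\top\mathbf L^+\mathbf c.\tag{3.6}$$
*Consequently, $q_e$ and $\bar q_e$ are at most $T_{\max}R_e$.*

Identity (3.6) is the equipartition law. If all $T_i=1$ and the phases are projected onto $\mathbf 1^\perp$, then $\operatorname{diag}(\mathbf L^+,\mathbf M^{-1})$ solves the Lyapunov equation of (3.1). For $\mathbf M=\mathbf 0$, the identity follows by summing (3.5) with the weights $d_i$.

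## 4. Main results

The proofs are given in Section 5. We first show that the equality found in [7] does not extend beyond complete graphs.

**Proposition 4.1.** *Fix $\mathbf L$ and $\mathbf D$, and let $\mathbf M=\tau\mathbf D$. Then $q_e=\bar q_e$ for all lines $e$, all $\tau>0$ and all $\mathbf B$ if and only if the graph is complete and $w_{ij}=\gamma d_id_j$ for a constant $\gamma$.*

For other networks we look for an inequality. Define the spreads
$$\kappa_d=\frac{d_{\max}}{d_{\min}},\qquad\kappa_w=\frac{w_{\max}}{w_{\min}},\qquad\kappa=\kappa_d\kappa_w,\qquad\chi=\frac{\max_i(m_i/d_i)}{\min_i(m_i/d_i)}.$$
A uniform damping-inertia ratio means $\chi=1$. Identical machines and lines mean $\kappa=\chi=1$. Define also the local quantities
$$y_i=\frac{T_i}{W_i+2\kappa_dw_{\max}},\qquad\sigma=\max_{(i,j)\in\mathcal E}(y_i+y_j).$$

**Theorem 4.2.** *Consider the system (3.1) with arbitrary parameters, and put*
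$$K=\kappa\Big(2+\min\big\{(\sqrt p+\sqrt{2\chi})^2,\ 6n_b,\ 4\sqrt m\big\}\Big).$$
*Then*
$$q_{\max}\le K\sigma\le K\,\bar q_{\max}.\tag{4.1}$$
*The first inequality also holds for $\bar q_{\max}$, with $\chi=1$ in the definition of $K$.*

The factor $K$ does not change when all inertias are multiplied by the same number.

**Corollary 4.3.** *For identical machines and lines, and for all values of the inertia and the disturbance strengths, $q_{\max}<8\,\bar q_{\max}$ in a tree and $q_{\max}<12\,\bar q_{\max}$ in a planar graph.*

The first inequality in (4.1) can be much stronger than Theorem 3.3. Take a star graph with identical machines and unit weights, disturbed only at the root. The exact variance is $T_{\max}/n$ by [7]. Theorem 3.3 gives the bound $T_{\max}$, while (4.1) gives $8T_{\max}/(n+1)$.

### 4.1. Graphs with identical inertias

Complete graphs have the highest density, and their ratio is 1. One might therefore expect that $p$ can be removed from Theorem 4.2. In fact, even its coefficient is optimal.

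**Theorem 4.4.** *For every integer $p\ge1$ there is a system with identical machines and lines, on a graph of density $p$, such that*
$$q_{\max}\ge\big(p-\tfrac1{10}\big)\,\bar q_{\max}.$$

In this example, one undisturbed machine is attached by a single line to a meshed network of disturbed machines. Without inertia it follows its neighbour closely. With large inertia it resonates with the network, and its line fluctuates almost as much as if the machine were disturbed itself.

### 4.2. Trees with unequal inertias

The next result shows that Corollary 4.3 needs the assumption on the inertias. It also shows that the orders of $K$ in $\chi$, $n_b$ and $m$ are optimal.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $k$ there is a system on a tree, with identical damping coefficients and identical line weights, such that*
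$$\chi\le3k,\qquad n_b=k,\qquad m=k^2,\qquad q_{\max}\ge ck\,\bar q_{\max}.$$

### 4.3. Summary of the findings

For real $p,\chi\ge1$, let $\Gamma(p,\chi)$ be the supremum of $q_{\max}/\bar q_{\max}$ over the systems of any size with $\kappa=1$, density at most $p$ and inertia spread at most $\chi$.

**Corollary 4.6.** *There is an absolute constant $c'>0$ such that*
$$c'(p+\chi)\le\Gamma(p,\chi)\le4(p+\chi).$$
*For integers $p$,*
$$p-\tfrac1{10}\le\Gamma(p,1)\le p+2\sqrt{2p}+4.$$

The last result shows that the factor $\kappa$ cannot be omitted, and that the comparison holds in one direction only.

**Proposition 4.7.**

*(i) On the path with three nodes there are systems with $\chi=n_b=1$ and arbitrarily large $\kappa$ for which $q_{\max}\ge\frac16\sqrt\kappa\,\bar q_{\max}$.*

*(ii) On the path with $n$ nodes there is a system with identical machines and lines for which $q_{\max}\le\frac7n\,\bar q_{\max}$.*

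## 5. The Proofs

We begin with three lemmas.

**Lemma 5.1.** *For every line $e=(i,j)$, we have $\bar q_e\ge y_i+y_j$.*

*Proof.* Let $\mathbf x=\mathbf x^{\mathbf c_e}$ with $\mathbf M=\mathbf 0$. For $s>0$, put $\mathbf g=(s\mathbf D+\mathbf L)^{-1}\mathbf e_i$, so that $\hat x_i(s)=g_i-g_j$. The matrix $s\mathbf D+\mathbf L$ is a nonsingular M-matrix, so $\mathbf g\ge\mathbf 0$. Row $i$ of the equation for $\mathbf g$ then gives $g_i\ge1/(sd_i+W_i)$.

Let $l$ maximize $g_l$ among the nodes other than $i$. Row $l$ gives $sd_lg_l\le w_{li}(g_i-g_l)$. With $r=w_{\max}/d_{\min}$, it follows that $g_j\le g_l\le rg_i/(r+s)$. Hence
$$\hat x_i(s)\ge\frac{s}{(s+r)(sd_i+W_i)}.$$
Choose $s=W_i/d_i+2r$. The denominator is then $2d_i(s^2-r^2)$, so $\hat x_i(s)\ge1/(2sd_i)$. By (2.1),
$$d_iT_i\|x_i\|^2\ge\frac{T_i}{sd_i}=\frac{T_i}{W_i+2rd_i}\ge y_i.$$
The same argument applies to node $j$, and (3.4) gives the claim. ∎

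**Lemma 5.2.** *For $\mathbf x=\mathbf x^{\mathbf c}$, with the convention $\chi=1$ if $\mathbf M=\mathbf 0$,*
$$\sum_{(i,j)\in\mathcal E}w_{ij}\|x_i-x_j\|^2\le\chi\,\mathbf c^\top\mathbf D^{-1}\mathbf c.$$

*Proof.* The left side equals $2\int_0^\infty\mathbf x^\top\mathbf L\mathbf x\,dt$. If $\mathbf M=\mathbf 0$, this is $\mathbf x(0)^\top\mathbf D\mathbf x(0)=\mathbf c^\top\mathbf D^{-1}\mathbf c$.

Otherwise, multiply (3.3) by $\mathbf x^\top$ and by $\dot{\mathbf x}^\top$ and integrate. This gives the classical virial and energy identities
$$\int_0^\infty\mathbf x^\top\mathbf L\mathbf x\,dt=\int_0^\infty\dot{\mathbf x}^\top\mathbf M\dot{\mathbf x}\,dt,\qquad2\int_0^\infty\dot{\mathbf x}^\top\mathbf D\dot{\mathbf x}\,dt=\mathbf c^\top\mathbf M^{-1}\mathbf c.$$
The left side of the claim is thus at most $\max_i(m_i/d_i)\,\mathbf c^\top\mathbf M^{-1}\mathbf c\le\chi\,\mathbf c^\top\mathbf D^{-1}\mathbf c$. ∎

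The third lemma is a one-sided form of the standard modal approximation for light damping.

**Lemma 5.3.** *Let $\mathbf M=\eta\mathbf M_0$. Let $\mathcal U$ contain one eigenvector for each member of a set of simple positive eigenvalues of $\mathbf L\mathbf u=\lambda\mathbf M_0\mathbf u$. Then*
$$\liminf_{\eta\to\infty}q_e\ge\sum_{\mathbf u\in\mathcal U}\frac{\sum_id_iT_iu_i^2}{\mathbf u^\top\mathbf D\mathbf u}\cdot\frac{(\mathbf c_e^\top\mathbf u)^2}{\mathbf u^\top\mathbf L\mathbf u}.$$

*Proof.* Normalize $\mathbf u^\top\mathbf M_0\mathbf u=1$, so that $\mathbf u^\top\mathbf L\mathbf u=\lambda$. Put $h=\eta^{-1/2}$ and $\xi=h(\sqrt\lambda+ht)$ with $|t|\le t_0$. Then
$$\mathbf G(\mathrm i\xi)^{-1}=\mathbf L-\lambda\mathbf M_0+h\sqrt\lambda\,(\mathrm i\mathbf D-2t\mathbf M_0)+O(h^2).$$
The kernel of $\mathbf L-\lambda\mathbf M_0$ is spanned by $\mathbf u$. Block inversion with respect to this kernel gives, uniformly in $t$,
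$$h\,\mathbf G(\mathrm i\xi)\to\frac{\mathbf u\mathbf u^\top}{\sqrt\lambda\,(\mathrm i\,\mathbf u^\top\mathbf D\mathbf u-2t)}.$$
We have $d\xi=h^2dt$. By (2.1) and (3.4), the contribution of this interval of frequencies to $q_e$ tends to
$$\frac{2(\mathbf c_e^\top\mathbf u)^2}{\pi\lambda}\sum_id_iT_iu_i^2\int_{-t_0}^{t_0}\frac{dt}{4t^2+(\mathbf u^\top\mathbf D\mathbf u)^2}.$$
For small $h$, the intervals of different eigenvalues are disjoint. Add their contributions and let $t_0\to\infty$. ∎

*Proof of Proposition 4.1.* If $w_{ij}=\gamma d_id_j$ for all $i\ne j$, the only positive eigenvalue in Theorem 3.2 is $\gamma\sum_id_i$. Then (3.5) does not depend on $\tau$.

Conversely, disturb only node $i$, and let $e=(j,l)$ be a line that does not contain $i$. Suppose that at least two coefficients $a_\lambda$ in (3.5) are nonzero. For $\lambda>\mu$, the number $(\lambda-\mu)^2/(\lambda+\mu)$ is strictly increasing in $\lambda$ and strictly decreasing in $\mu$. The largest and smallest eigenvalues with nonzero coefficients therefore produce a pole in $\tau$ that no other pair can cancel. This contradicts the independence of $\tau$.

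So at most one coefficient is nonzero. Since $\sum_\lambda a_\lambda=\mathbf c_e^\top\mathbf D^{-1}\mathbf e_i=0$, all of them vanish, and
$$0=\sum_\lambda\lambda a_\lambda=\mathbf c_e^\top\mathbf D^{-1}\mathbf L\mathbf D^{-1}\mathbf e_i=\frac{w_{il}}{d_id_l}-\frac{w_{ij}}{d_id_j}.$$
Thus a node adjacent to one end of a line is adjacent to the other end, and the connected graph is complete. The same identity shows that $w_{ij}/(d_id_j)$ agrees on any two lines with a common node, so it is constant. ∎

*Proof of Theorem 4.2.* Lemma 5.1 gives $\sigma\le\bar q_{\max}$. The rest of the proof applies to both models.

Fix a line $e$, and put $\mathbf x=\mathbf x^{\mathbf c_e}$ and $z_i=\|x_i\|$. By (3.6),
$$\sum_id_iz_i^2=R_e\le\frac1{w_{\min}},\qquad\text{so}\qquad w_{\max}\sum_iz_i^2\le\frac{\kappa_w}{d_{\min}}.\tag{5.1}$$
Substitute $T_i=y_i(W_i+2\kappa_dw_{\max})$ into (3.4) and use $y_i\le\sigma$. This yields
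$$q_e\le d_{\max}Z+2\kappa\sigma,\qquad Z=\sum_iy_iW_iz_i^2.\tag{5.2}$$
We estimate $Z$ in three ways.

*(a) The density.* Distributing $W_i$ over the lines at node $i$ gives
$$Z=\sum_{(i,j)\in\mathcal E}w_{ij}(y_iz_i^2+y_jz_j^2)\le\sigma\sum_{(i,j)\in\mathcal E}w_{ij}\max(z_i,z_j)^2.$$
We use level sets as in Cheeger's inequality. A related comparison of the degrees with the Laplacian of a sparse graph appears in [1]. With $S_t=\{i:z_i^2>t\}$,
$$\sum_{(i,j)\in\mathcal E}\min(z_i,z_j)^2=\int_0^\infty|\mathcal E(S_t)|\,dt\le p\int_0^\infty|S_t|\,dt=p\sum_iz_i^2.$$
Moreover, $\max(z_i,z_j)\le\min(z_i,z_j)+\|x_i-x_j\|$ and $\mathbf c_e^\top\mathbf D^{-1}\mathbf c_e\le2/d_{\min}$. Minkowski's inequality, (5.1) and Lemma 5.2 now give
$$Z\le\frac{\sigma}{d_{\min}}\big(\sqrt{p\kappa_w}+\sqrt{2\chi}\big)^2\le\frac{\sigma\kappa_w}{d_{\min}}\big(\sqrt p+\sqrt{2\chi}\big)^2.$$

*(b) The number of disturbed nodes.* Write
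$$W_ix_i=(\mathbf L\mathbf x)_i+\sum_jw_{ij}x_j.$$
Put $\mathbf c'=\mathbf L\mathbf e_i$, which is orthogonal to $\mathbf 1$. The symmetry of $\mathbf G$ gives $(\mathbf L\mathbf x)_i=\mathbf c_e^\top\mathbf x^{\mathbf c'}$. By Cauchy–Schwarz and (3.6) applied to $\mathbf c'$,
$$\|(\mathbf L\mathbf x)_i\|^2\le(\mathbf c_e^\top\mathbf D^{-1}\mathbf c_e)(\mathbf c'^\top\mathbf L^+\mathbf c')\le\frac{2W_i}{d_{\min}}.$$
By Cauchy–Schwarz and (5.1),
$$\Big\|\sum_jw_{ij}x_j\Big\|^2\le w_{\max}W_i\sum_jz_j^2\le\frac{\kappa_wW_i}{d_{\min}}.$$
Together these give
$$\sqrt{W_i}\,z_i\le(1+\sqrt2)\sqrt{\kappa_w/d_{\min}}.\tag{5.3}$$
Only $n_b$ of the $y_i$ are nonzero, and $(1+\sqrt2)^2<6$. Hence $Z\le6n_b\,\sigma\kappa_w/d_{\min}$.

*(c) The number of lines.* We have $\sum_iW_i\le2mw_{\max}$. By (5.1) and (5.3),
$$Z\le\sigma\max_i\big(\sqrt{W_i}\,z_i\big)\Big(\sum_iW_i\Big)^{1/2}\Big(\sum_iz_i^2\Big)^{1/2}\le(2+\sqrt2)\sqrt m\,\frac{\sigma\kappa_w}{d_{\min}}.$$

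Inserting the three estimates into (5.2) proves $q_e\le K\sigma$. ∎

Corollary 4.3 follows because $2+(1+\sqrt2)^2<8$ and $2+(\sqrt3+\sqrt2)^2<12$.

*Proof of Theorem 4.4.* Arrange $l\ge3$ layers of $p$ nodes in a ring, and join every node to all nodes of the two adjacent layers. Call this $2p$-regular graph $\mathcal H$. Attach a new node $o$ to a node $v$ of layer $0$ by a line $e_0=(o,v)$. The resulting graph has density $p$.

Take unit weights, $\mathbf D=\mathbf I$ and $\mathbf M=\tau\mathbf I$. Put $T_i=1$ on $\mathcal H$ and $T_o=0$. Since $R_{e_0}=1$, formulas (3.4) and (3.6) show that in either model the variance of $e_0$ equals
$$1-\|x_o\|^2,\qquad\mathbf x=\mathbf x^{\mathbf c_{e_0}}.\tag{5.4}$$

*Step 1: the Kuramoto model.* All lines of $\mathcal H$ are equivalent under its automorphisms, and attaching $o$ does not change their resistances. For these lines, Theorem 3.3 and Foster's theorem give
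$$\bar q_e\le R_e=\frac{pl-1}{p^2l}<\frac1p.$$

For the line $e_0$, let $\mathbf g=(\mathbf I+\mathbf L)^{-1}\mathbf e_o$ and $F=\hat x_o(1)=g_o-g_v$. Let $\rho$ be the $(v,v)$ entry of $(\mathbf I+\mathbf L_{\mathcal H})^{-1}$. The equation for $\mathbf g$ gives $g_o=1-F$ and $g_v=\rho F$, so $F=1/(2+\rho)$. By (2.1) and (5.4),
$$\bar q_{e_0}\le1-(1+\rho/2)^{-2}\le\rho.$$
The eigenvalues of $\mathbf L_{\mathcal H}$ are $2p(1-\cos(2\pi r/l))$ for $0\le r<l$, together with $(p-1)l$ copies of $2p$. By symmetry, $\rho$ is the average of $1/(1+\lambda)$ over these eigenvalues. Thus
$$\lim_{l\to\infty}\rho=\frac1{p\sqrt{4p+1}}+\frac{p-1}{p(2p+1)}<\frac1p.$$
Hence $\bar q_{\max}<1/p$ for large $l$.

*Step 2: large inertia.* Put $\nu_\lambda=\mathbf e_o^\top\mathbf E_\lambda\mathbf e_o$. Since $\mathbf c_{e_0}=\mathbf L\mathbf e_o$, formula (3.5) gives
$$\lim_{\tau\to\infty}\|x_o\|^2=\sum_\lambda\lambda\nu_\lambda^2.\tag{5.5}$$
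We have $\sum_\lambda\nu_\lambda\le1$ and $\sum_\lambda\lambda^2\nu_\lambda=\mathbf c_{e_0}^\top\mathbf c_{e_0}=2$. The eigenvalues $\lambda>4p$ therefore contribute at most $2^2/(4p)^3=1/(16p^3)$ to (5.5).

Now let $0<\lambda\le4p$ and $\nu_\lambda>0$. Then $\mathbf u=\mathbf E_\lambda\mathbf e_o/\sqrt{\nu_\lambda}$ is a unit eigenvector with $u_o=\sqrt{\nu_\lambda}$ and $u_o-u_v=\lambda u_o$. Let $U_j$ be the sum of its entries in layer $j$, with $j$ taken modulo $l$. Put $\beta=1-\lambda/(2p)\in[-1,1]$. Summing the eigenvalue equation over layer $j$ gives
$$2\beta U_j-U_{j-1}-U_{j+1}=\begin{cases}\lambda u_o/p,&j=0,\\0,&j\ne0.\end{cases}$$
The equations with $j\ne0$ imply that
$$J=U_j^2-2\beta U_jU_{j+1}+U_{j+1}^2$$
has the same value for $j=0,\dots,l-1$. Summing over $j$ gives $lJ\le4\sum_jU_j^2\le4p$.

Since $|\beta|\le1$, we also have $|U_{\pm1}-\beta U_0|\le\sqrt J$. The equation with $j=0$ then yields
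$$\lambda\sqrt{\nu_\lambda}\le2p\sqrt J\le4p^{3/2}l^{-1/2}.$$
Because $\sum_\lambda\nu_\lambda^{3/2}\le1$, these eigenvalues contribute at most $4p^{3/2}l^{-1/2}$ to (5.5) in total. By (5.4),
$$\lim_{\tau\to\infty}q_{e_0}\ge1-\frac1{16p^3}-\frac{4p^{3/2}}{\sqrt l}.$$
Choose first $l$ and then $\tau$ so large that $q_{e_0}\ge1-1/(10p)$. Together with Step 1, this proves the theorem. ∎

*Proof of Theorem 4.5.* Start from the path $o,a_1,h_1,a_2,h_2,\dots,a_k,h_k$, and attach $k-2$ new leaves to each node $h_j$. This tree has $k^2$ lines. Take unit weights and $\mathbf D=\mathbf I$. Put $T_i=k$ at $h_1,\dots,h_k$ and $T_i=0$ elsewhere.

The disturbed nodes are pairwise non-adjacent and have degree at least $k-1$, so $\sigma\le1$. The last statement of Theorem 4.2 gives $\bar q_{\max}<8$.

Let $\mathbf M=\eta\mathbf M_0$, where $\mathbf M_0$ has the following diagonal entries.

| Node | Entry of $\mathbf M_0$ |
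|---|---|
| $o$ | $1+\frac1{2k}$ |
| $a_1$ | $2k+2$ |
| $a_2,\dots,a_k$ and the new leaves | $A=\sqrt k$ |
| $h_1,\dots,h_k$ | $H=k+\frac{k-2}{A-1}+\frac2{A-2}$ |

For large $k$ we have $\chi\le3k$. We apply Lemma 5.3 to the line $e_0=(o,a_1)$ and the eigenvalues in the interval
$$I=\{\lambda:|\lambda-1|\le k^{-3/2}\}.$$
All asymptotic estimates below are for $k\to\infty$ and are uniform on $I$.

*Step 1: the modes in $I$ carry a fixed share of the line $e_0$.* Write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf M_0\mathbf b$, and let $(\mathbf u_r)$ be an eigenbasis that is orthonormal for this product. The vector $\boldsymbol\psi=\mathbf e_o-\frac1{2k}\mathbf e_{a_1}$ satisfies $(\mathbf L-\mathbf M_0)\boldsymbol\psi=\frac1{2k}\mathbf e_{h_1}$. Hence
$$\sum_r(\lambda_r-1)^2\langle\boldsymbol\psi,\mathbf u_r\rangle^2=\frac1{4k^2H}\le\frac1{4k^3},\qquad\text{so}\qquad\sum_{\lambda_r\notin I}\langle\boldsymbol\psi,\mathbf u_r\rangle^2\le\frac14.$$
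In this inner product, the norm of $\mathbf e_o$ tends to 1 and the norm of $\mathbf e_o-\boldsymbol\psi$ tends to 0. Since $\mathbf c_{e_0}=\mathbf L\mathbf e_o$,
$$\sum_{\lambda_r\in I}\frac{(\mathbf c_{e_0}^\top\mathbf u_r)^2}{\mathbf u_r^\top\mathbf L\mathbf u_r}=\sum_{\lambda_r\in I}\lambda_r\langle\mathbf e_o,\mathbf u_r\rangle^2\ge\frac34-o(1).\tag{5.6}$$

*Step 2: these modes are strongly disturbed.* Let $\mathbf u$ be an eigenvector with $\lambda\in I$. Put $v_j=u_{h_j}$ and $V=\sum_jv_j^2$. The eigenvalue equation shows that each new leaf at $h_j$ has the value $-v_j/(\lambda A-1)$, and that
$$u_{a_1}=-\frac{u_o+v_1}{\lambda(2k+2)-2},\qquad u_{a_j}=-\frac{v_{j-1}+v_j}{\lambda A-2}\quad(j\ge2).\tag{5.7}$$
Define
$$\Phi(\lambda)=\lambda H-k-\frac{k-2}{\lambda A-1},\qquad2\beta(\lambda)=(\lambda A-2)\Phi(\lambda)-2.$$
After substitution, the equations at $h_1,\dots,h_{k-1}$ become
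$$u_o+v_1=\frac{\lambda(2k+2)-2}{\lambda A-2}\big((2\beta+1)v_1-v_2\big),\tag{5.8}$$
$$v_{j-1}+v_{j+1}=2\beta v_j\qquad(2\le j\le k-1).\tag{5.9}$$
If $u_o=0$, the equation at $o$ gives $u_{a_1}=0$, and (5.7)–(5.9) give $\mathbf u=\mathbf 0$. The eigenvalues in $I$ are therefore simple.

The choice of $H$ gives $\Phi(1)=2/(A-2)$, so $\beta(1)=0$. On $I$ we have $\Phi'=(1+o(1))k$ and $\Phi=O(k^{-1/2})$. Thus $2\beta'=(1+o(1))k^{3/2}$, and $|\beta|\le3/5$ on $I$ for large $k$.

By (5.9), the quantity $v_j^2-2\beta v_jv_{j+1}+v_{j+1}^2$ is the same for $j=1,\dots,k-1$. It lies between $\frac25$ and $\frac85$ times $v_j^2+v_{j+1}^2$. Summing over $j$ gives
$$(k-1)(v_1^2+v_2^2)\le8V.$$
The fraction in (5.8) is $O(\sqrt k)$, so $u_o^2=O(V)$. The new leaves contribute $(k-2)V/(\lambda A-1)^2=O(V)$ to $\mathbf u^\top\mathbf u$. By (5.7), the nodes $a_j$ also contribute $O(V)$. Hence $\mathbf u^\top\mathbf u\le CV$ for an absolute constant $C$, and
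$$\frac{\sum_iT_iu_i^2}{\mathbf u^\top\mathbf u}=\frac{kV}{\mathbf u^\top\mathbf u}\ge\frac kC.$$

Lemma 5.3 and (5.6) now show that, for each large $k$, we have $q_{e_0}\ge k/(2C)$ when $\eta$ is large enough. The theorem follows with $c=1/(16C)$. ∎

*Proof of Corollary 4.6.* The upper bounds follow from Theorem 4.2, using $(\sqrt p+\sqrt{2\chi})^2\le3(p+\chi)$ for the first. Theorem 4.4 gives $\Gamma(p,\chi)\ge\lfloor p\rfloor-\frac1{10}\ge\frac25p$. When $\chi$ exceeds an absolute constant, Theorem 4.5 gives $\Gamma(p,\chi)\ge c\lfloor\chi/3\rfloor$. These two estimates imply the lower bounds. ∎

*Proof of Proposition 4.7.* (i) For $0<\varepsilon<1$, take
$$w_{12}=1,\quad w_{23}=\varepsilon^2,\quad d_1=d_2=1,\quad d_3=\frac{\varepsilon^2}{2-\varepsilon^2},$$
with $\mathbf M=\eta\mathbf D$, $T_1=1$ and $T_2=T_3=0$. Then $\kappa=(2-\varepsilon^2)/\varepsilon^4$.

On the differences $(u_1-u_2,\ u_3-u_2)$, the matrix $\mathbf D^{-1}\mathbf L$ acts as $\begin{pmatrix}2&\varepsilon^2\\1&2\end{pmatrix}$. In (3.2), the transfer function from node 1 to $\delta_2-\delta_3$ is thus $1/((s+2)^2-\varepsilon^2)$, which gives $\bar q_{(2,3)}=1/(16-4\varepsilon^2)$. Theorem 3.3 gives $\bar q_{(1,2)}\le1$. So $\bar q_{\max}\le1$.

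The positive eigenvalues are $\lambda=2\pm\varepsilon$, with differences $(\pm\varepsilon,1)$. The eigenvectors satisfy $u_1=\pm\varepsilon/\lambda$ and $\mathbf u^\top\mathbf L\mathbf u=\lambda\,\mathbf u^\top\mathbf D\mathbf u=2\varepsilon^2$. By Lemma 5.3,
$$\liminf_{\eta\to\infty}q_{(2,3)}\ge\frac1{4\varepsilon^2}\Big(\frac1{2+\varepsilon}+\frac1{2-\varepsilon}\Big)>\frac1{4\varepsilon^2}>\frac{\sqrt\kappa}6.$$

(ii) Take unit weights, $\mathbf D=\mathbf I$ and $\mathbf M=\tau\mathbf I$. Disturb only the end node 1, with $T_1=1$. Lemma 5.1 gives $\bar q_{\max}\ge1/3$. The path has simple eigenvalues, and the squared entries of its unit eigenvectors are at most $2/n$. By (3.5), for every line,
$$\lim_{\tau\to\infty}q_e=\sum_{\lambda_r>0}(\mathbf e_1^\top\mathbf u_r)^2\frac{(\mathbf c_e^\top\mathbf u_r)^2}{\lambda_r}\le\frac2nR_e=\frac2n.$$
A sufficiently large $\tau$ gives the claim. ∎

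## 6. Conclusions

For identical damping coefficients and line weights, the largest factor by which inertia can raise the largest line variance above its Kuramoto value is of order $p+\chi$. With identical inertias it is asymptotic to the density $p$. With unrestricted inertias its order in the number of lines is $\sqrt m$, and trees attain this order.

Two questions remain open. The best constants for trees and planar graphs are not determined here. For unequal damping coefficients and weights, the best exponent of $\kappa$ is only shown to lie between $1/2$ and $1$.
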